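# The Behavior-Induced Metric Sets a Sharp Minimax Threshold for the Curse of Horizon in Off-Policy Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient temporal-difference methods converge off-policy, but their limit can be far from the best linear predictor. Importance sampling finds that predictor at a cost exponential in the horizon. This paper shows that the symmetric part of the behavior-policy Bellman matrix sets a sharp minimax threshold for avoiding this cost. We consider finite Markov decision processes of arbitrary size with bounded rewards, orthonormal features, stationary behavior trajectories, and known importance ratios of bounded conditional second moment. Suppose that the Kullback–Leibler divergence of the target policy from the behavior policy is at most $\kappa$ in every state. Suppose also that the symmetrized behavior chain, on the full state space, has at most $k$ eigenvalues above $q\ge0$.

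If $q<e^{-\kappa}$, an explicit estimator learns the best linear predictor from a number of transitions that is polynomial in the horizon and the inverse accuracy, and independent of the number of states. It needs no assumption of realizability, state coverage, exact low rank, or mixing of the target policy. If $q\ge e^{-\kappa}$, every estimator needs exponentially many transitions on some problem, already for $k=1$. Below the threshold, the minimax degree in the horizon grows linearly in $k$ and diverges as $q\uparrow e^{-\kappa}$. It tends to exactly $4k-4$ as the second-moment bound tends to one. The main tool is a dimension-free comparison between the spectra of two non-reversible chains with unrelated stationary distributions.

## 1. Introduction

Off-policy prediction estimates the value function of a target policy $\pi$ from data generated by a behavior policy $\mu$. With linear features, temporal-difference (TD) learning can diverge on this task [1]. Gradient-TD methods restore convergence [2], but their guarantees depend on the conditioning of the target Bellman matrix $A_\pi$ [3], and their limit can be an arbitrarily poor predictor [4]. Importance-sampled returns [5] avoid both defects. Their variance, however, can grow exponentially with the horizon, which is known as the curse of horizon [6].

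Chen et al. [7] recently proposed the symmetric part $H$ of the behavior Bellman matrix as a replacement for the covariance metric $C$ in gradient TD. They prove convergence when $A_\pi$ is nonsingular and verify a faster mean contraction on three benchmarks. Their condition for a speedup involves $A_\pi$, so it must be checked again for every target policy. The metric $H$ itself does not depend on the target. This raises a more basic question: what does the behavior-induced metric alone guarantee about off-policy prediction?

We answer this question in the minimax sense. Let $h=1/(1-\gamma)$ be the horizon. On the full state space, the eigenvalues of $C^{-1}H$ are $1-\gamma\omega_i$, where $1=\omega_1\ge\omega_2\ge\cdots$ is the spectrum of the symmetrized behavior chain. Consider all problems with $\omega_{k+1}\le q$, per-state divergence at most $\kappa$, and importance ratios of conditional second moment at most $R$. Rewards are bounded, the $d$ features are orthonormal, and the data are stationary behavior trajectories. The contributions are as follows.

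- We prove a spectral comparison inequality (Theorem 1). It bounds averages of eigenvalues of the target chain by averages of the $\omega_i$, without reversibility and without comparing stationary distributions.
- For $0\le q<e^{-\kappa}$, we estimate the best linear predictor to accuracy $\varepsilon$ from $O\big(d\,(h^{k}/\varepsilon)^{c}\big)$ transitions, where $c$ depends only on $(q,\kappa,R)$ (Theorems 2 and 3). The estimator costs $O(d)$ operations per transition, and $A_\pi$ may be singular.
- For $q\ge e^{-\kappa}$, we show that constant accuracy requires more than $e^{\kappa h/2}/3$ transitions in the worst case. This holds even when the two policies share a stationary distribution.
- We show that the minimax degree in $h$ is at least $4k-4$, tends to $4k-4$ as $R\downarrow1$, and diverges at the threshold.
- We extend the upper bound to selection from any finite policy class (Corollary 1). For uniformly random behavior, the spectral condition is $q<1/|\mathcal A|$.

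The hypothesis allows any number of behavior eigenvalues of constant size, provided that they stay a fixed distance below $e^{-\kappa}$. It therefore covers chains of full rank, well beyond the exactly low-rank models for which a polynomial guarantee without realizability was known [8].

## 2. Background

### 2.1 Notation

The state space $\mathcal S$ and action space $\mathcal A$ are finite, rewards lie in $[-1,1]$, and $\gamma\in[1/2,1)$. The policies induce transition matrices $P_\pi$ and $P_\mu$. The chain $P_\mu$ is irreducible, with stationary distribution $d_\mu$ and $D_\mu=\operatorname{diag}(d_\mu)$. We assume $\pi(\cdot|s)\ll\mu(\cdot|s)$ and write $\rho_t=\pi(a_t|s_t)/\mu(a_t|s_t)$.

Let $r_\pi$ be the vector of expected rewards under $\pi$. The normalized value function is
$$\bar v_\pi=(1-\gamma)\sum_{t\ge0}\gamma^tP_\pi^tr_\pi .$$
The features $\phi(s)\in\mathbb R^d$ form the rows of $\Phi$ and satisfy $\Phi^\top D_\mu\Phi=I$. The best linear predictor has parameter
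$$\theta_\pi=\Phi^\top D_\mu\bar v_\pi .$$
Indeed, $\|\Phi\theta-\bar v_\pi\|_{D_\mu}^2=\|\Phi\theta_\pi-\bar v_\pi\|_{D_\mu}^2+\|\theta-\theta_\pi\|^2$. The choice $\phi\equiv1$ gives the scalar policy value.

Policy mismatch is measured by
$$R_\alpha=\max_s\big(\mathbb E_{a\sim\pi(\cdot|s)}\,\rho^\alpha\big)^{1/\alpha},\qquad 0<\alpha\le1 .$$
Then $R_\alpha\le R_1=\max_s\mathbb E_\mu[\rho^2\mid s]$.

We identify a polynomial with its coefficient sequence. All sequences vanish at negative indices, and $*$ denotes convolution.

### 2.2 The behavior-induced metric and the minimax problem

With one indicator feature per state, the two metrics of [7] are
$$C=D_\mu,\qquad H=\operatorname{sym}\big(D_\mu(I-\gamma P_\mu)\big),$$
where $\operatorname{sym}(B)=(B+B^\top)/2$. Hence
$$C^{-1/2}HC^{-1/2}=I-\gamma S,\qquad S=\operatorname{sym}\big(D_\mu^{1/2}P_\mu D_\mu^{-1/2}\big).$$
Let $1=\omega_1\ge\dots\ge\omega_{|\mathcal S|}$ be the eigenvalues of $S$. Put $\omega_i=0$ for $i>|\mathcal S|$, and let $\bar\omega_n=\frac1n\sum_{i\le n}\omega_i$. Since $\operatorname{tr}S\ge0$, we have $\bar\omega_n\ge0$.

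Fix an integer $k\ge1$ and numbers $q\in[0,1)$, $\kappa>0$ and $R\ge e^\kappa$. The class $\mathcal P(k,q,\kappa,R)$ consists of all problems, with any number of states, such that
$$\omega_{k+1}\le q,\qquad \max_s\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\mu(\cdot|s)\big)\le\kappa,\qquad R_1\le R .$$

A learner knows $\gamma,\pi,\mu,\phi$ and the class parameters. It fixes in advance the number and lengths of independent behavior trajectories, each started from $d_\mu$. It then observes all their states, actions and rewards. Let $n^*(\varepsilon,h,d)$ be the least total number of transitions with which some learner achieves $\|\hat\theta-\theta_\pi\|\le\varepsilon$ with probability at least $3/4$ on every problem in the class. The *horizon degree* of the class is
$$\deg=\sup_{0<\varepsilon<1}\ \limsup_{h\to\infty}\frac{\log n^*(\varepsilon,h,1)}{\log h}.$$

## 3. Short-Horizon Importance Sampling

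Define
$$m_t=\Phi^\top D_\mu P_\pi^tr_\pi,\qquad u_t=m_t-m_{t-1}\qquad(t\ge0).$$
Then $\|m_t\|\le1$ and $\theta_\pi=\sum_{t\ge0}\gamma^tu_t$.

Given integers $T$ and $K$, draw $n$ behavior segments of $T+K+1$ transitions each. For $0\le t\le T+K$, let $\hat m_t$ be the average of $\phi(s_0)\rho_0\cdots\rho_t\,r_t$ over the segments, and put $\hat u_t=\hat m_t-\hat m_{t-1}$. These estimates are unbiased. If $R_1\le R$, successive conditioning gives
$$\mathbb E\|\hat m_t-m_t\|^2\le d\,R^{t+1}/n. \tag{1}$$

Summing the series directly would require $T$ of order $h$, for which (1) is exponentially large. We will take $T=O(\log(h/\varepsilon))$ and $K=O(1)$.

## 4. Extrapolation Correction

Let $x$ be a polynomial with $x(\gamma)=1$. Multiplying generating functions gives
$$\theta_\pi=\sum_{t\ge0}\gamma^t(x*u)_t. \tag{2}$$
We use the data to choose $x$ so that this series becomes negligible after $T$ terms. For a regularization level $\delta>0$, set
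$$\hat x=\arg\min_{x\in\mathbb R^{K+1},\ x(\gamma)=1}\ \sum_{t=T+1}^{T+K}\|(x*\hat u)_t\|^2+\delta^2\|x\|_2^2,
\qquad
\hat\theta=\sum_{t=0}^{T}\gamma^t(\hat x*\hat u)_t. \tag{3}$$

This is a ridge-regularized Prony extrapolation, similar in form to regularized nonlinear acceleration [9]. It uses $O(d)$ operations per transition, stores $T+K+1$ vectors, and ends with one least-squares problem in $K+1$ unknowns.

## 5. Theoretical Analysis

We first show that the behavior spectrum limits the number of slow modes of the target chain. This forces $u_t$ to obey a short approximate recurrence, which is what (3) needs. The lower bounds follow in Section 5.3.

### 5.1 Spectral comparison and assumptions

The comparison uses a weight between $d_\mu$ and an occupancy measure of the target. This weight appears only in the analysis. For $\alpha\in(0,1]$ and $\beta\in(0,1)$, define
$$\tau=\frac{\alpha}{2+\alpha},\qquad \nu^\top=(1-\beta)\sum_{t\ge0}\beta^td_\mu^\top P_\pi^t,\qquad w(s)=\nu(s)^{1-\tau}d_\mu(s)^\tau .$$
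The definition of $\nu$ and Hölder's inequality give
$$\nu^\top P_\pi\le\beta^{-1}\nu^\top,\qquad w\ge(1-\beta)d_\mu,\qquad \sum_sw(s)\le1. \tag{4}$$

**Theorem 1 (Spectral comparison).** *Let $v_1,\dots,v_n$ be orthonormal in the complex space $L^2(w)$. Then*
$$\Big|\frac1n\sum_{i=1}^n\langle P_\pi v_i,v_i\rangle_w\Big|\le\beta^{-1/2}\,(R_\alpha\bar\omega_n)^{\tau}. \tag{5}$$
*Consequently, any $n$ eigenvalues of $P_\pi$, counted with algebraic multiplicity, satisfy $|\lambda_1+\dots+\lambda_n|/n\le(R_\alpha\bar\omega_n)^\tau$.*

*Proof.* For each state $x$, write
$$\sqrt{w(x)}\,\big(v_1(x),\dots,v_n(x)\big)^\top=\sqrt n\,f_x\,\psi_x,$$
where $f_x\ge0$ and $\psi_x\in\mathbb C^n$ is a unit vector. Orthonormality says that $\sum_xf_x^2\psi_x\psi_x^*=I/n$. With $c_{xy}=|\langle\psi_x,\psi_y\rangle|\le1$, this gives
$$\sum_xf_x^2=1,\qquad \sum_yf_y^2c_{xy}^2=\frac1n\quad\text{for every }x. \tag{6}$$
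The left side of (5) is at most
$$\sum_{x,y}P_\pi(x,y)\sqrt{w(x)/w(y)}\;f_xf_yc_{xy}.$$

Restrict the sum to pairs with $P_\pi(x,y)>0$. Since $\alpha(1-\tau)/2=\tau$, each summand equals $X_{xy}^{(1-\tau)/2}\,Y_{xy}^{(1-\tau)/2}\,Z_{xy}^{\tau}$, where
$$X_{xy}=f_y^2\,\frac{\nu(x)P_\pi(x,y)}{\nu(y)},\qquad
Y_{xy}=f_x^2\,\frac{P_\pi(x,y)^{1+\alpha}}{P_\mu(x,y)^{\alpha}},$$
$$Z_{xy}=f_xf_y\,c_{xy}^{1/\tau}\sqrt{d_\mu(x)/d_\mu(y)}\;P_\mu(x,y).$$
We bound the three sums separately.

First, (4) gives $\sum X_{xy}\le\beta^{-1}$.

Second, $P_\pi(x,y)/P_\mu(x,y)=\mathbb E_\mu[\rho_0\mid s_0=x,s_1=y]$. Jensen's inequality therefore gives
$$\sum Y_{xy}\le\max_x\mathbb E_\mu[\rho^{1+\alpha}\mid x]=R_\alpha^\alpha .$$

Third, define the real symmetric matrix $\Gamma_{xy}=f_xf_yc_{xy}^2$. Since $1/\tau\ge2$, we have $\sum Z_{xy}\le\operatorname{tr}(S\Gamma)$. The matrix $\Gamma$ is the Gram matrix of the matrices $f_x\psi_x\psi_x^*$, so it is positive semidefinite, and its trace is one. For a real vector $z$, (6) gives
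$$z^\top\Gamma z\le\sum_{x,y}c_{xy}^2\,\frac{f_y^2z_x^2+f_x^2z_y^2}{2}=\frac{\|z\|^2}{n}.$$
In an eigenbasis of $S$, the diagonal entries of $\Gamma$ thus lie in $[0,1/n]$ and sum to one. Hence $\operatorname{tr}(S\Gamma)\le\bar\omega_n$.

Hölder's inequality now bounds the left side of (5) by $\beta^{-(1-\tau)/2}R_\alpha^\tau\bar\omega_n^\tau$, which proves (5). For the last assertion, take a Schur decomposition in $L^2(w)$ with $\lambda_1,\dots,\lambda_n$ first. Apply (5) to the first $n$ Schur vectors and let $\beta\uparrow1$. ∎

**Assumption 1 (Spectral margin).** *For given $\alpha\in(0,1]$, an integer $N\ge1$, $R>1$ and $\vartheta\in(0,1)$,*
$$R_1\le R,\qquad R_\alpha\,\bar\omega_{N+1}\le\vartheta .$$

Until the end of Section 5.2, fix
$$\eta>\Big(1+\frac2\alpha\Big)\frac{\log R}{\log(1/\vartheta)},\qquad \xi=R^{1/\eta}. \tag{7}$$
Then $1<\xi<\vartheta^{-\tau}$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $(\alpha,N,R,\vartheta,\eta)$.

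Counting eigenvalues does not control the powers of a non-normal matrix in a dimension-free way. The next proof therefore uses (5) for general orthonormal families.

**Lemma 1 (Approximate recurrence).** *There is an integer $K$, depending only on $(\alpha,N,R,\vartheta,\eta)$, with the following property. For every problem satisfying Assumption 1, some real polynomial $p$ of degree at most $K$ satisfies*
$$\|p\|_1\le2^K,\qquad |p(\gamma)|\gtrsim h^{-(N-1)},\qquad \|(p*u)_t\|\lesssim\xi^{-t}\quad(t\ge0).$$

*Proof.* Choose $\vartheta^\tau<\sigma<\sigma_1<1/\xi$, and choose $\beta<1$ with $\beta^{-1/2}\vartheta^\tau\le\sigma$. Choose $J$ so large that $|z|\le\sigma_1$ whenever $\operatorname{Re}(\zeta z)\le\sigma$ for all $J$-th roots of unity $\zeta$. Put $K=JN$, and regard $P=P_\pi$ as an operator on $L^2(w)$. An operator norm is at most twice the numerical radius, so (5) with $n=1$ gives $\|P\|\lesssim1$.

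*Step 1: counting.* Fix a $J$-th root of unity $\zeta$. Apply (5) with $n=N+1$, first to Schur vectors of $P$ and then to eigenvectors of the Hermitian part of $\zeta P$. This gives two facts:

- At most $N$ eigenvalues $\lambda$ of $P$ satisfy $\operatorname{Re}(\zeta\lambda)>\sigma$.
- At most $N$ eigenvalues of the Hermitian part of $\zeta P$ exceed $\sigma$.

Let $\Lambda$ be the multiset of eigenvalues of $P$ with modulus greater than $\sigma_1$. The first fact gives $|\Lambda|\le K$.

*Step 2: a finite-rank splitting.* Collect, over all $\zeta$, the eigenvectors with eigenvalue above $\sigma$ in the second fact. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of their span, and put $Q=\Pi P\Pi$. Then $Q$ has numerical radius at most $\sigma_1$. The difference $P-Q=(I-\Pi)P+\Pi P(I-\Pi)$ has rank at most $2K$.

For $|z|<1/\sigma_1$ we have $\|(I-zQ)^{-1}\|\le(1-|z|\sigma_1)^{-1}$, and
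$$I-zP=(I-M(z))(I-zQ),\qquad M(z)=z(P-Q)(I-zQ)^{-1}.$$
Define $\Delta(z)=\det(I-M(z))=\det(I-zP)/\det(I-zQ)$.

The operator $I-M(z)$ is the identity on a subspace of codimension at most $2K$. Thus at most $2K$ of its singular values exceed one. Both $|\Delta(z)|$ and the norm of the adjugate of $I-M(z)$ are then at most $(1+\|M(z)\|)^{2K}$. Fix $\xi<\xi_1<\xi_2<1/\sigma_1$. The function $\Delta(z)(I-zP)^{-1}$ extends analytically to $|z|<1/\sigma_1$, and
$$|\Delta(z)|\lesssim1,\qquad \|\Delta(z)(I-zP)^{-1}\|\lesssim1\qquad(|z|\le\xi_2). \tag{8}$$

*Step 3: replacing the determinant by a polynomial.* Let $\Delta_0(z)=\prod_{\lambda\in\Lambda}(1-\lambda z)$ and $G=\Delta/\Delta_0$. The function $G$ is analytic and has no zeros in $|z|<1/\sigma_1$, and $G(0)=1$.

Some radius in $[\xi_1,\xi_2]$ is at distance at least $(\xi_2-\xi_1)/(2K+2)$ from every $1/|\lambda|$ with $\lambda\in\Lambda$. On the circle of that radius, $|\Delta_0|\gtrsim1$. By (8) and the maximum principle, $|G|\le B$ on $|z|\le\xi_1$, where $B\lesssim1$. Harnack's inequality for the nonnegative harmonic function $\log(B/|G|)$ gives
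$$\log\frac{B}{|G(z)|}\le\frac{\xi_1+\xi}{\xi_1-\xi}\,\log B\qquad(|z|\le\xi).$$
Hence $|G|\gtrsim1$ on this disk, and (8) yields
$$\|\Delta_0(z)(I-zP)^{-1}\|\lesssim1\qquad(|z|\le\xi). \tag{9}$$

*Step 4: the polynomial.* Since $1\in\Lambda$ and $\Lambda$ is closed under conjugation, $p(z)=\Delta_0(z)/(1-z)$ is a real polynomial. All eigenvalues of the stochastic matrix $P$ have modulus at most one, so $\|p\|_1\le2^K$.

By Step 1 with $\zeta=1$, at most $N-1$ factors of $p$ have $\operatorname{Re}\lambda>\sigma$. Each of them satisfies $|1-\gamma\lambda|\ge1/h$. Every other factor satisfies $|1-\gamma\lambda|\ge1-\sigma$. This proves the bound on $|p(\gamma)|$.

Finally, for $|z|<1$,
$$\sum_{t\ge0}(p*u)_tz^t=\Phi^\top D_\mu\,\Delta_0(z)(I-zP)^{-1}r_\pi .$$
By (4), $\|r_\pi\|_w\le1$ and $\|\Phi^\top D_\mu v\|\le\|v\|_{D_\mu}\le(1-\beta)^{-1/2}\|v\|_w$. By (9), the right side is analytic and has norm $\lesssim1$ on $|z|\le\xi$. Cauchy's estimate completes the proof. ∎

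### 5.2 Sample-complexity upper bound

**Theorem 2 (Prediction from short segments).** *Suppose that Assumption 1 holds. Take $\eta,\xi$ from (7) and $K$ from Lemma 1. There is a constant $c=c(\alpha,N,R,\vartheta,\eta)$ such that, for every $T\ge0$, the estimator (3) with $\delta=\xi^{-T}$ and $n\ge c\,d\,\delta^{-2-\eta}$ satisfies*
$$\|\hat\theta-\theta_\pi\|\le c\,h^{2N-2}\,\delta$$
*with probability at least $3/4$. In particular, accuracy $\varepsilon\in(0,1)$ is attained with*
$$\lesssim\ d\,\Big(\frac{h^{2N-2}}{\varepsilon}\Big)^{2+\eta}\log\frac{2h^{2N-2}}{\varepsilon}$$
*transitions.*

*Proof.* By (1) and the identity $R^T=\delta^{-\eta}$,
$$\mathbb E\sum_{t\le T+K}\|\hat u_t-u_t\|\lesssim\sqrt{d\,\delta^{-\eta}/n}.$$
For large enough $c$, Markov's inequality shows that the event
$$\sum_{t\le T+K}\|\hat u_t-u_t\|\le\delta \tag{10}$$
has probability at least $3/4$. The rest of the proof is deterministic on this event. Write $W=h^{N-1}$.

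The polynomial $x^\circ=p/p(\gamma)$ is feasible in (3). Lemma 1 and (10) give $\|x^\circ\|_1\lesssim W$ and $\|(x^\circ*\hat u)_t\|\lesssim W\delta$ for $T<t\le T+K$. The minimum in (3) is therefore $\lesssim W^2\delta^2$. Put $e=\hat x*u$. Using (10) again,
$$\|\hat x\|_1\lesssim W,\qquad \|e_t\|\lesssim W\delta\quad(T<t\le T+K). \tag{11}$$

Let $E(z)=\sum_{t>T}e_tz^t$. By (2),
$$\hat\theta-\theta_\pi=\sum_{t\le T}\gamma^t\big(\hat x*(\hat u-u)\big)_t-E(\gamma).$$
The first term has norm $\lesssim W\delta$ by (10) and (11).

To bound $E(\gamma)$, consider the coefficients of $p(z)E(z)$. Those of index $t\le T$ vanish. Those of index $T<t\le T+K$ involve only the vectors in (11), so they have norm $\lesssim W\delta$. For $t>T+K$, the coefficient is
$$(p*e)_t=\big(\hat x*(p*u)\big)_t,$$
which has norm $\lesssim W\xi^{-t}$ by Lemma 1. Summing gives $|p(\gamma)|\,\|E(\gamma)\|\lesssim W\delta$. Hence $\|E(\gamma)\|\lesssim W^2\delta$, which proves the first assertion.

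For the second, take the least $T$ with $c\,h^{2N-2}\xi^{-T}\le\varepsilon$ and count $n(T+K+1)$ transitions. ∎

**Remark 1 (A single trajectory).** One stationary trajectory also suffices, with $\hat m_t$ averaged over $n$ sliding windows. For windows at distance $t+1+j$, the covariance has the form $\langle f,P_\mu^jf'\rangle_{D_\mu}$, where $f$ and $f'$ are centered conditional expectations of the windows. On centered functions, the partial sums $\sum_{j<l}P_\mu^j=(I-P_\mu)^{-1}(I-P_\mu^l)$ have norm at most $2/(1-\omega_2)$. Thus (1) holds with the extra factor $2t+1+4/(1-\omega_2)$. Theorem 2 then holds with $n$ multiplied by $O(T+K+1/(1-\omega_2))$.

### 5.3 Lower bounds

The constructions use the standard device of hiding a small chain inside a large state space, as in [8]. For a problem with $d=1$, its *observation law* is the law of the observed features, actions and rewards, with the state labels deleted.

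**Lemma 2 (Hiding the states).** *Take two problems in $\mathcal P(k,q,\kappa,R)$ with the same state space, the same scalar feature and the same state-independent policies. Suppose that their parameters $\theta_\pi$ differ by more than $2\varepsilon$. Suppose also that their observation laws are within total variation $1/3$ for every choice of trajectory lengths with total at most $n$. Then $n^*(\varepsilon,h,1)>n$.*

*Proof.* Replace each state by $B$ copies, and draw the copy index uniformly and independently at each step. This leaves $\theta_\pi$ unchanged and adds only zero eigenvalues to $S$. Relabel the enlarged state space by a uniformly random permutation that preserves $\phi$. Every resulting problem lies in the class, and the learner's prior information is the same for all of them.

At most $2n$ states are visited. Their copy indices are all distinct except with probability at most $2n^2/B$, and this event is independent of the underlying trajectories. Given this event and those trajectories, the labels are drawn uniformly without replacement from the level sets of $\phi$ given by the observed features. They therefore carry no further information.

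The two resulting mixtures of data laws are within total variation $1/3+2n^2/B$, which is less than $1/2$ for large $B$. A learner that succeeds with probability $3/4$ on every problem would force this distance to be at least $1/2$. ∎

In each construction below, $\mu$ takes an action *continue* with probability $q_*=e^{-\kappa}$, and $\pi$ always takes it. The divergence is then $\kappa$, and $R_1=e^\kappa\le R$. Another action, *reset*, draws the next state from a fixed distribution. The stretches between resets are called episodes.

**Proposition 1 (Exponential cost at the threshold).** *If $q\ge e^{-\kappa}$, then $n^*(1/100,h,1)>\frac13e^{\kappa h/2}$ for all $h\ge2$.*

*Proof.* Let $\ell=\lceil h/2\rceil$. The states are pairs $(j,x)\in\mathbb Z_{4\ell}\times\{\pm1\}$. Continue moves to $(j+1,x)$. Reset has probability $1-q_*$ and moves to a uniform state. The uniform distribution is stationary for both policies. On centered functions $P_\mu$ is $q_*$ times an isometry, so $\omega_2\le q_*$.

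The two problems have feature and rewards
$$\phi(j,x)=2x\,\mathbf 1\{0\le j<\ell\},\qquad r(j,x)=\pm x\,\mathbf 1\{2\ell\le j<3\ell\}.$$
Their parameters are $\pm\theta$. Counting only the first passage through the rewarded quarter of the cycle gives
$$\theta\ge\tfrac12\gamma^{2\ell}(1-\gamma^\ell)\ge\tfrac1{32}\big(1-e^{-1/2}\big)>\tfrac1{100}.$$

Condition on all actions and all coordinates $j$. The signs of the episodes are independent and uniform. Unless the data contain $\ell$ consecutive continue actions, no observed episode meets both the support of $\phi$ and the support of $r$. In that case, flip the sign of every episode that meets the support of $r$. This preserves the law of the signs and turns the observations of one problem into those of the other.

The observation laws are therefore within total variation $nq_*^\ell$, and Lemma 2 applies. ∎

The next two proofs share one estimate. Extend each stationary trajectory in both directions to complete episodes, which can only increase distances between the two laws. Given the actions, the episodes are independent. If reset has probability $p_0$, the episode containing a given time has $L$ states, where
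$$\Pr(L=l)=l\,p_0^2(1-p_0)^{l-1}.$$
Suppose that $F(l)$ bounds the total variation, or the KL divergence, between the observations of an episode with $l$ states, given its actions. The same distance between the full observation laws is then at most
$$2n\,\mathbb EF(L). \tag{12}$$

**Proposition 2 (Cost of slow modes).** *Let $k\ge2$. There are $c,\varepsilon_0>0$, depending only on $k$ and $\kappa$, such that*
$$n^*(\varepsilon,h,1)\ge c\,h^{4k-4}/\varepsilon^2\qquad\text{for all }\varepsilon\le\varepsilon_0\text{ and }h\ge2k .$$

*Proof.* The states form the path $0,\dots,k-1$, so $\omega_{k+1}=0$. Reset has probability $1-q_*$ and moves to $0$. In problem 1, continue moves to each existing neighbor with probability $1/(2h)$ and otherwise stays. Problem 0 is the same, except that continue never leaves $k-1$. Let $\phi\equiv1$. Given the states, rewards are independent signs with mean $a\,\mathbf 1\{s=0\}$, where $a>0$ is small.

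Let $X^i$ be the target chain of problem $i$ started at $0$. Take independent times with $\Pr(G=t)=(1-q_*)q_*^t$ and $\Pr(G'=t)=(1-\gamma)\gamma^t$. Then $d_\mu$ is the law of $X^i_G$, so $\theta^i=a\Pr(X^i_{G+G'}=0)$.

Couple the two chains until they first hit $k-1$. After that time $X^0$ never visits $0$. Hence
$$\theta^1-\theta^0=a\Pr\big(X^1\text{ has hit }k-1\text{ by time }G+G'\text{ and }X^1_{G+G'}=0\big).$$
For $h\le t\le3h$, the probability that the moves of $X^1$ in $t$ steps are exactly $k-1$ moves up followed by $k-1$ moves down is at least
$$\binom{t}{2k-2}(2h)^{-(2k-2)}(1-1/h)^{t}\ge\tfrac1{64}(4k-4)^{-(2k-2)} .$$
Also $\Pr(G=0,\ h\le G'\le3h)\ge(1-q_*)(1/8-e^{-3})$. Thus $\theta^1-\theta^0\ge c_1a$ with $c_1=c_1(k,\kappa)>0$. Set $a=3\varepsilon/c_1$.

Now consider an episode with $l$ states, and let $x\in\{0,1\}^l$ record its visits to $0$. Under the coupling, the two records differ only if $X^1$ makes at least $2k-2$ moves. This has probability at most $(l/h)^{2k-2}$.

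Given $x$, a reward sequence $y$ has probability $2^{-l}\prod_t(1+ax_ty_t)$. This is at least $2^{-l}(1-a)^l$, and changing $x$ changes it by at most $2^{-l}la(1+a)^l$. Bounding the KL divergence by the $\chi^2$ divergence, we may take
$$F(l)=(l/h)^{4k-4}\,l^2a^2\Big(\frac{(1+a)^2}{1-a}\Big)^l .$$
For $\varepsilon_0$ small enough, $q_*(1+a)^2/(1-a)\le\sqrt{q_*}$. Then (12) is at most $c_2(k,\kappa)\,n\,\varepsilon^2h^{-(4k-4)}$. Pinsker's inequality and Lemma 2 finish the proof. ∎

**Proposition 3 (Divergence near the threshold).** *If $g=e^{-\kappa}-q>0$, then $\deg\ge(1-e^{-\kappa})/g-3$, already for $k=1$.*

*Proof.* Let $M=1+\lfloor(1-q_*)/(2g)\rfloor$. The claim is trivial if $M=1$, so assume $M\ge2$. It suffices to prove $\deg\ge2M-3$.

The states are $0,\dots,M-1$. Let $\mathcal L_1$ be the graph Laplacian of the path on these states. Let $\mathcal L_0=\mathcal L_1-yy^\top$, with $y=\mathbf e_{M-2}-\mathbf e_{M-1}$, be the Laplacian with the last edge removed. Take $h\ge3$ and $b=(1-\gamma)/\gamma$. In problem $i$, continue has transition matrix $I-b\mathcal L_i$. Two further actions have probability $(1-q_*)/2$ each. Reset moves to a uniform state, and *switch* moves to a uniform state other than the current one.

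All these matrices are symmetric, so $d_\mu$ is uniform and
$$\omega_2\le q_*-\frac{1-q_*}{2(M-1)}\le q .$$

Take $r=\mathbf e_0$ and $\phi=\sqrt M\,\mathbf e_0$. Then $\theta^i=M^{-1/2}\mathbf e_0^\top(I+\mathcal L_i)^{-1}\mathbf e_0$, which does not depend on $h$. The vector $(I+\mathcal L_0)^{-1}\mathbf e_0$ is positive at $M-2$ and zero at $M-1$. The Sherman–Morrison formula therefore gives $\theta^0\ne\theta^1$.

Given its actions, an episode with $l$ states reveals only its pattern of visits to $0$. A pattern has probability
$$M^{-1}\mathbf 1^\top O_1V_1O_2\cdots V_{l-1}O_l\mathbf 1 .$$
Here each $O_t$ is $\mathbf e_0\mathbf e_0^\top$ or $I-\mathbf e_0\mathbf e_0^\top$, and each $V_t$ is $I-b\mathcal L_i$ or $(\mathbf 1\mathbf 1^\top-I)/(M-1)$.

Expand this probability in powers of $b$. Since $\mathcal L_i\mathbf 1=0$, the coefficient of $b^j$ depends on $i$ only through the numbers $\mathbf e_0^\top\mathcal L_i^m\mathbf e_0$ with $m\le j$. These numbers agree in the two problems for $m<2M-3$. Indeed,
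$$\mathcal L_1^m-\mathcal L_0^m=\sum_{t<m}\mathcal L_1^tyy^\top\mathcal L_0^{m-1-t},$$
and $y^\top\mathcal L_i^t\mathbf e_0=0$ for $t<M-2$.

The absolute row sums of $\mathcal L_i$ are at most $4$. The absolute values of the coefficients of $b^j$, summed over all patterns, are therefore at most $\binom lj4^j$. For total variation we may take
$$F(l)=\sum_{j\ge2M-3}\binom lj(4b)^j\le(4bl)^{2M-3}e^{4bl}.$$
For large $h$, (12) is $O(n\,h^{-(2M-3)})$. Apply Lemma 2 with a fixed $\varepsilon<|\theta^1-\theta^0|/2$. ∎

### 5.4 The sharp threshold

**Theorem 3 (Minimax threshold).** *Fix $k\ge1$, $q\in[0,1)$, $\kappa>0$ and $R\ge e^\kappa$, and put $g=e^{-\kappa}-q$. The following hold for the class $\mathcal P(k,q,\kappa,R)$.*

*(a) If $g>0$, there is $c=c(k,q,\kappa,R)$ such that, for all $h\ge2$, $d\ge1$ and $\varepsilon\in(0,1)$,*
$$n^*(\varepsilon,h,d)\le c\,d\,\Big(\frac{h^{4k/g}}{\varepsilon}\Big)^{2+100R\log R/g^2}. \tag{13}$$
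*The estimator (3) attains this bound.*

*(b) If $g\le0$, then $n^*(1/100,h,1)>\frac13e^{\kappa h/2}$ for all $h\ge2$. Thus the horizon degree is finite if and only if $q<e^{-\kappa}$.*

*(c) If $g>0$, then $\deg\ge\max\{4k-4,\ (1-e^{-\kappa})/g-3\}$.*

*(d) If $\vartheta=R(k+q)/(k+1)<1$, then*
$$4k-4\le\deg\le(4k-4)\Big(1+\frac{3\log R}{2\log(1/\vartheta)}\Big).$$
*In particular, for fixed $k$ and $q$, $\deg\to4k-4$ as $R\downarrow1$ with $0<\kappa\le\log R$.*

*Proof.* For (a), let $\alpha\le1/2$. Taylor's theorem gives
$$\rho^\alpha\le1+\alpha\log\rho+\tfrac12\alpha^2\max(1,\rho^\alpha)\log^2\rho .$$
For $\rho\le1$ we have $\rho\log^2\rho\le1$, so $\mathbb E_\pi[\mathbf 1\{\rho\le1\}\log^2\rho]\le1$. For $\rho>1$ we have $\rho^\alpha\log^2\rho\le3\rho$, and $\mathbb E_\pi\rho\le R$. Hence $\mathbb E_\pi\rho^\alpha\le1+\alpha\kappa+2R\alpha^2$ in every state, and
$$\log R_\alpha\le\kappa+2R\alpha .$$

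Take $\alpha=g/(8R)$ and $N+1=\lceil2k/g\rceil$. Then $\bar\omega_{N+1}\le q+k/(N+1)\le e^{-\kappa}-g/2$. It follows that
$$R_\alpha\bar\omega_{N+1}\le e^{g/4}(1-g/2)\le e^{-g/4}.$$
Assumption 1 thus holds throughout the class with $\vartheta=e^{-g/4}$. Every $\eta>96R\log R/g^2$ satisfies (7), and $2N-2\le4k/g$. Theorem 2 with $\eta=98R\log R/g^2$ gives (13), since the remaining slack in the exponent absorbs the logarithm.

Part (b) is Proposition 1, and part (c) follows from Propositions 2 and 3.

For (d), note that $\bar\omega_{k+1}\le(k+q)/(k+1)$. Apply Theorem 2 with $\alpha=1$ and $N=k$, and let $\eta$ decrease to $3\log R/\log(1/\vartheta)$. The lower bound is Proposition 2, and it is trivial for $k=1$. ∎

The spectral hypothesis does not involve the target, so one data set serves many targets.

**Corollary 1 (Policy selection).** *Suppose that $\omega_{k+1}\le q$ with $0\le q<e^{-\kappa}$, and put $g=e^{-\kappa}-q$. Let $\mathcal F$ be a finite set of stationary policies, each satisfying the divergence bound $\kappa$ and the second-moment bound $R\ge e^\kappa$. For $\varepsilon,\delta_0\in(0,1)$,*
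$$c(k,q,\kappa,R)\,\big(h^{4k/g}/\varepsilon\big)^{2+100R\log R/g^2}\,\log(2|\mathcal F|/\delta_0)$$
*behavior transitions suffice to find, with probability at least $1-\delta_0$, a policy whose value $d_\mu^\top\bar v_\pi$ is within $\varepsilon$ of the best in $\mathcal F$.*

*Proof.* Take $\phi\equiv1$. Replace each $\hat m_t$ by the median of $O(\log(2|\mathcal F|(T+K+1)/\delta_0))$ independent averages of $n$ segments. By (1), Chebyshev's and Hoeffding's inequalities, and a union bound, all these medians have error at most $2\sqrt{R^{t+1}/n}$ with probability at least $1-\delta_0$.

With $n$ of order $\delta^{-2-\eta}$, the event (10) then holds for every policy in $\mathcal F$. Use the parameters from Theorem 3(a) with accuracy $\varepsilon/2$, and return the policy with the largest estimate. The slack in the exponent again absorbs the logarithms involving $T$. ∎

If $\mu$ is uniform over $|\mathcal A|\ge2$ actions, every policy satisfies the bounds $\kappa=\log|\mathcal A|$ and $R=|\mathcal A|$. The hypothesis then reduces to $q<1/|\mathcal A|$. For prediction this constant is sharp, as Proposition 1 shows when reset is split into $|\mathcal A|-1$ identical actions.

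## 6. Examples

**Low-rank dynamics.** If the transition kernel has rank $k$, then $P_\mu$ has rank at most $k$. The quadratic form of $S$ vanishes on a subspace of codimension at most $k$, so $\omega_{k+1}\le0$. Theorem 3(a) applies for every $\kappa$.

**Full-rank dynamics.** Let the behavior chain on $\{\pm1\}^m$ resample each coordinate independently and uniformly with probability $1-q$, where $q>0$. Its eigenvalues are $q^j$ with multiplicity $\binom mj$, so it has rank $2^m$ and $\omega_2=q$. For every decomposition of this chain into actions, Theorem 3(a) covers all targets with $\kappa<\log(1/q)$ and $R_1\le R$. The bound does not depend on $m$.

**The classical counterexamples.** In the standard two-state and Baird problems, the next behavior state is uniform and independent of the current one, so $\omega_2=0$. Both lie below the threshold for every target policy. In the two-state problem with unnormalized features $(1,2)$, the target Bellman matrix is $A_\pi=(5-6\gamma)/2$, which vanishes at $\gamma=5/6$. The TD fixed point can therefore fail to exist inside the tractable class.

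## 7. Related Work

Finite-sample bounds for gradient TD and least-squares TD depend on the conditioning of the target Bellman matrix or on a coverage coefficient built from it [3, 10]. The metric $H$ and its comparison with $C$ come from Chen et al. [7], who use them to speed up convergence to the TD fixed point. Here the same pair of metrics defines the problem class, and the quantity estimated is the best linear predictor.

Marginalized importance sampling avoids products of ratios by learning an occupancy ratio [6, 11]. Recent versions remove Bellman completeness, but they still rely on coverage and on a function class that approximates the ratio or the value function [12, 13]. Without further structure, offline evaluation can be intractable even under coverage and value realizability [14, 15]. Theorem 3(a) assumes neither condition.

Two earlier works are closest to this one. Dann, Mansour, Mohri, Sekhari and Sridharan [8] introduced autoregressive extrapolation of short importance-sampled reward sequences, and the estimator (3) builds on that idea. They assume that each target transition matrix has rank at most $k$ and obtain an exact recurrence from the Cayley–Hamilton theorem. Their upper bound scales as $h^{4k}$, and their lower bound for policy search scales roughly as $h^{k/2}$. For exactly low-rank models their exponents are better than those in (13). Lemma 1 gives an approximate recurrence for matrices of arbitrary rank, and it does so from a condition on the behavior chain.

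Hu and Wager [16] obtain minimax polynomial rates for long-run values by truncated importance weighting. They assume that both chains, including the target chain, contract in total variation. That assumption is not comparable with ours. In particular, the target chains allowed here can be periodic or reducible.

Several proof ideas have earlier sources. Comparing spectra through squared inner products of an eigenvector embedding follows the threshold-rank literature, notably Barak, Raghavendra and Steurer [17] and Buhai, Hua, Steurer and Vári-Kakas [18]. The latter compare the negative and positive spectrum of one undirected graph. Theorem 1 compares two non-reversible chains, which requires the interpolated weight $w$ and the three-factor Hölder step. The link between relative entropy and Dirichlet forms goes back to Donsker and Varadhan [19]. Miclo [20] and Glück [21] prove related spectral-gap results for hyperbounded operators. Perturbation determinants, used in Lemma 1, are classical [22].

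## 8. Discussion

The threshold is a minimax statement. A particular problem above it may still be easy, for instance because it has few states or well-chosen features. The hypothesis concerns the metric on the full state space. Restricting $H$ to a feature subspace can hide slow modes, so the $d\times d$ matrix used in [7] cannot certify it. The estimator takes the class parameters as input.

The location of the threshold is exact, including the boundary case. The degree is identified exactly in the small-mismatch limit of Theorem 3(d), but not in general. For fixed $k$, $\kappa$ and $R$, the bounds place it between orders $1/g$ and $1/g^3$ as $g\downarrow0$. The constants from Lemma 1 are large, and we make no claim about empirical performance.

## 9. Conclusion

For off-policy prediction from stationary trajectories, with bounded rewards and importance ratios of bounded second moment, the spectrum of the behavior-induced metric separates polynomial from exponential minimax cost. If all but $k$ eigenvalues of the symmetrized behavior chain are at most $q<e^{-\kappa}$, the best linear predictor can be learned from polynomially many segments of logarithmic length. If $q\ge e^{-\kappa}$, exponentially many transitions are necessary in the worst case. It remains open to find the exact degree near the threshold and to adapt to an unknown spectrum.

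## References

[1] L. Baird. Residual algorithms: reinforcement learning with function approximation. ICML, 1995.

[2] R. S. Sutton, H. R. Maei, D. Precup, S. Bhatnagar, D. Silver, C. Szepesvári, E. Wiewiora. Fast gradient-descent methods for temporal-difference learning with linear function approximation. ICML, 2009.

[3] G. Li, W. Wu, Y. Chi, C. Ma, A. Rinaldo, Y. Wei. High-probability sample complexities for policy evaluation with linear function approximation. arXiv:2305.19001.

[4] J. Z. Kolter. The fixed points of off-policy TD. NeurIPS, 2011.

[5] D. Precup, R. S. Sutton, S. Singh. Eligibility traces for off-policy policy evaluation. ICML, 2000.

[6] Q. Liu, L. Li, Z. Tang, D. Zhou. Breaking the curse of horizon: infinite-horizon off-policy estimation. NeurIPS, 2018.

[7] X. Chen, Y. Shen, S. Yang, C. Li, G. Yang, W. Wang. Behavior-induced Mirror-Prox temporal-difference learning for faster off-policy prediction. arXiv:2605.28849.

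[8] C. Dann, Y. Mansour, M. Mohri, A. Sekhari, K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. arXiv:2106.11519.

[9] D. Scieur, A. d'Aspremont, F. Bach. Regularized nonlinear acceleration. NeurIPS, 2016.

[10] P. Amortila, A. Huang, A. Krishnamurthy, N. Jiang. A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030.

[11] N. Kallus, M. Uehara. Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. arXiv:1909.05850.

[12] L. van der Laan, N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.

[13] X. Li, N. Jiang. Q-MMR: off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.

[14] D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. COLT, 2022.

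[15] Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: role of state aggregation and trajectory data. COLT, 2024.

[16] Y. Hu, S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. Annals of Statistics, 2023. arXiv:2110.12343.

[17] B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS, 2011.

[18] R.-D. Buhai, Y. Hua, D. Steurer, A. Vári-Kakas. Finding colorings in one-sided expanders. arXiv:2508.02825.

[19] M. D. Donsker, S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. Communications on Pure and Applied Mathematics, 1975.

[20] L. Miclo. On hyperboundedness and the spectrum of Markov operators. Inventiones Mathematicae, 2015.

[21] J. Glück. Spectral gaps for hyperbounded operators. Advances in Mathematics, 2020.

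[22] I. C. Gohberg, M. G. Krein. *Introduction to the Theory of Linear Nonselfadjoint Operators.* American Mathematical Society, 1969.
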